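# When Node Repulsion Becomes Re-Centering: An Exact Condition and Exact Rates for Skip-Gram Graph Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

Skip-gram graph embeddings attract similar nodes and repel dissimilar ones. Liu, Seshadri, Eliassi-Rad, and Ugander showed that the repulsion gradient approaches a re-centering of the embedding dimensions as the smallest dot product between embeddings, the *constriction*, grows. They also argued that attraction makes the constriction positive when the initialization and the learning rate tend to zero.

We determine when, and how fast, this approximation takes effect. For every connected graph, dimension, constant learning rate, and initialization, its relative error vanishes under attraction if and only if the constriction is positive at some step. The error after $t$ steps is then $t^{-\gamma+o(1)}$. The largest possible exponent is $\sqrt h$, where $h=\min_U|\Gamma(U)|/|U|$ is the neighborhood expansion of the graph, and small initializations approach it. We also determine the full range of exponents.

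On graphs with $h=1$, which include all regular graphs, the error is $t^{-1+o(1)}$ from almost every initialization when the dimension $d$ is at least the number of nodes $n$. This can fail on an open set of initializations when $d=n-3$.

## 1 Introduction

Graph embedding objectives usually combine attraction between similar nodes with repulsion between dissimilar nodes. In a sparse graph most pairs are dissimilar, so repulsion dominates the cost. Skip-gram negative sampling (SGNS) [13], used in LINE [16] and node2vec [4], lowers the cost by sampling the pairs to repel.

Liu et al. [10] proposed replacing these samples with a penalty on the mean of each embedding dimension. Their main theoretical result is that the gradient of all-pairs skip-gram repulsion approaches the gradient of this penalty as the constriction $\mathcal C=\min_{i,j}X_i^TX_j$ grows. A companion proposition says that attraction alone eventually makes $\mathcal C$ positive and increasing, in the limit of vanishing initialization and learning rate.

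That analysis leaves three questions open. First, its error estimate treats the embedding norms as bounded, although $\mathcal C\to\infty$ forces them to diverge, so it does not establish that the error vanishes along a training trajectory. Second, it gives no rate in the number of steps. Third, it does not cover ordinary learning rates or initializations. We address all three.

Our contributions are as follows:

1. In Section 3, we give a necessary and sufficient condition for repulsion to become re-centering under attraction, with no restriction on the learning rate, initialization, or dimension (Proposition 3.4). Under this condition the error follows a power law with exponent at most $\sqrt h$. We also remove the norm assumption from the comparison with the repulsion that excludes edges.
2. In Section 4.1, we show that the exponent $\sqrt h$ is sharp on every connected graph and at every learning rate. It is approached within an explicit initialization radius.
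3. In Section 4.2, we treat initializations of any size. We find the range of exponents and obtain a guarantee for almost every initialization. Its dimension requirement is optimal up to an additive 2.

## 2 Related Works

We review the analyses of skip-gram closest to ours and the two literatures from which we borrow techniques.

### 2.1 Skip-Gram Dynamics

The collapse argument of [10] linearizes the sigmoid and appeals to the nuclear-norm bias of matrix factorization. Gunasekar et al. [5] proved this bias for commuting measurements and conjectured it in general. Li, Luo, and Lyu [9] refuted the general conjecture. Our proofs do not use it. Harker and Bhaskara [6] analyze gradient descent for DeepWalk on block models, with the different aim of recovering communities.

### 2.2 Implicit Bias of Gradient Descent

For homogeneous models, Lyu and Li [11] show that once the loss is small, a smoothed margin increases and limit directions are KKT points of a margin problem. They also obtain loss and norm rates in that regime. Ji and Telgarsky [8] prove directional convergence for gradient flow. Large learning rates have been analyzed for logistic regression [19] and for two-layer networks [1].

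A KKT point can have negative constriction, as Proposition 4.4 shows, so these results do not decide our question. We identify a condition under which the limit is a *global* optimum, without assuming a small loss or learning rate. Lemma A.7 adapts the margin argument of [11].

### 2.3 Consensus and Nonconvex Landscapes

Lemma A.4 uses the sorted-sum potential of Hendrickx and Tsitsiklis [7]. For unit vectors, a broad class of attractive interactions synchronizes almost globally once $d\ge3$ [2, 12]. Skip-gram attraction, in which the norms are free, can fail to do so in every dimension $d\geq2$. Our example is similar in spirit to the high-rank spurious minima that O'Carroll et al. [15] construct for a different semidefinite program.

## 3 From Node Attraction to Re-Centering

Throughout, $G$ is a connected simple undirected graph on $n\ge2$ nodes whose edges are the similar pairs. Table 1 lists the notation.

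**Table 1: Notation.**

| Symbol | Meaning |
|---|---|
| $E,\ m,\ S$ | edge set, number of edges, adjacency matrix |
| $\Gamma(U)$ | nodes with a neighbor in $U$ |
| $X\in\mathbb R^{n\times d},\ X_i$ | embedding matrix, and row $i$ as a column vector |
| $\sigma,\ \eta$ | sigmoid, and constant learning rate $\eta>0$ |
| $\vec 1,\ \mathbf 1$ | all-ones vector and matrix |
| $\lVert\cdot\rVert$ | Euclidean or Frobenius norm |

The attraction loss is $P(X)=-\sum_{ij\in E}\log\sigma(X_i^TX_j)$, with each edge counted once. As in [10], we study gradient descent on $P$:

$$X^{t+1}=(I+W^t)X^t,\qquad W^t_{ij}=\eta S_{ij}\,\sigma\big(-(X_i^t)^TX_j^t\big).\tag{1}$$

The skip-gram repulsion, its all-pairs version, and the dimension-mean regularizer are

$$N_{SG}=-\!\!\sum_{i,j:\,S_{ij}=0}\!\!\log\sigma(-X_i^TX_j),\qquad N'_{SG}=-\sum_{i,j}\log\sigma(-X_i^TX_j),\qquad R=\|X^T\vec1\|^2.$$

Thus $\nabla N'_{SG}=2\sigma(XX^T)X$ and $\nabla R=2\,\mathbf 1X$. All proofs are in Appendix A.

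### 3.1 The Error at a Fixed Embedding

**Definition 3.1.** The *constriction* [10] and the *re-centering error* of $X$ are

$$\mathcal C(X)=\min_{i,j}X_i^TX_j,\qquad \mathcal E(X)=\frac{\|\nabla N'_{SG}(X)-\nabla R(X)\|}{\|\nabla R(X)\|},$$

with $\mathcal E=\infty$ if $\nabla R=0$. We call $X$ *one-sided* if some unit vector $u$ satisfies $u^TX_i>0$ for all $i$. If all rows are nonzero, $\chi(X)$ denotes the smallest cosine between two rows.

Positive constriction implies one-sidedness. The latter is much weaker: a single positive column suffices.

**Proposition 3.2.**

(a) *If $X\neq0$ and $\mathcal C(X)\ge0$, then $\mathcal E(X)\le\sigma(-\mathcal C(X))$. Equality holds when all rows coincide.*

(b) *If $X$ is one-sided with respect to $u$, then*
$$\mathcal E(X)\ge\sigma(-\mathcal C(X))\,\frac{\min_ju^TX_j}{n^{3/2}\max_j\|X_j\|}.$$

(c) *There is $\varepsilon_0(n,d)>0$ such that every $X$ with $\mathcal E(X)<\varepsilon_0$ is one-sided.*

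Part (a) is a sharp form of the estimate in [10], free of $n$ and of the norms. Parts (b) and (c) give the converse that we need.

### 3.2 The Error along Gradient Descent

**The limit of attraction.** Define

$$h=\min_{U\neq\emptyset}\frac{|\Gamma(U)|}{|U|}\in(0,1],\qquad \mathcal F=\{a\in\mathbb R^n_{>0}:a_ia_j\ge1\text{ for all }ij\in E\}.$$

The set $\mathcal F$ is closed and convex. Let $r$ be its unique point of least norm.

**Proposition 3.3.** *Let $d\ge1$ and $\eta>0$. If some iterate of (1) is one-sided, then $X^t/\sqrt{\log t}$ converges to a matrix $\bar X$ with*

$$\|\bar X_i\|=r_i\ \text{ for all }i,\qquad \bar X_i^T\bar X_j\ge1\ \text{ for all }ij\in E.\tag{2}$$

*Moreover, $\min_ir_i^2=\sqrt h$.*

By Cauchy–Schwarz, the row norms of any matrix satisfying the edge constraints lie in $\mathcal F$. Hence $\bar X\bar X^T$ has the least nuclear norm among all positive semidefinite matrices with edge entries at least 1.

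The main difficulty is that a large learning rate can increase the loss, so descent arguments are unavailable at first. We instead expand the product of the matrices $I+W^t$ as a sum over paths. A path that crosses an edge whose endpoints point in different directions incurs a loss in the triangle inequality, and one-sidedness limits the total loss. This shows that the attraction weights up to step $t$ sum to $O(\log\log t)$. The directions then follow a consensus process, and the norms track $\sqrt{\log t}\,r$.

**An exact condition and rate.** The next proposition is our main result.

**Proposition 3.4.** *For every connected $G$, every $d\ge1$, every $\eta>0$, and every $X^0$, the following are equivalent:*

1. $\liminf_{t\to\infty}\mathcal E(X^t)=0$.
2. *$\mathcal C(X^{t_0})>0$ at some step $t_0$.*
3. *There is $\gamma>0$ such that*
$$\mathcal C(X^t)=(\gamma+o(1))\log t\qquad\text{and}\qquad\mathcal E(X^t)=t^{-\gamma+o(1)}.$$

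*In that case, every $t_0$ as in item 2 satisfies*
$$\chi(X^{t_0})\sqrt h\ \le\ \gamma\ \le\ \sqrt h.$$

Regular graphs and graphs with a perfect matching have $h=1$. In contrast, one node with $k$ neighbors of degree one forces $h\le1/k$. On such a graph, no initialization or constant learning rate achieves an exponent above $1/\sqrt k$.

**Excluding the edges.** Liu et al. pass from $N'_{SG}$ to $N_{SG}$ on sparse graphs by assuming that the norms are bounded above and below. Along (1) the norms diverge, and their ratios can grow with $n$. The structure of $r$ makes the assumption unnecessary.

**Proposition 3.5.** *If $\mathcal C(X^{t_0})>0$, then*

$$\lim_{t\to\infty}\frac{\|\nabla N_{SG}(X^t)-\nabla R(X^t)\|}{\|\nabla R(X^t)\|}=\frac{\|S\bar X\|}{\|\mathbf 1\bar X\|}\le\chi(X^{t_0})^{-1/2}\Big(\frac{2m}{n^2}\Big)^{1/6}.$$

#### 3.2.1 Comparison with Negative Sampling

If negatives are drawn from a distribution $p$ with full support, the expected repulsion gradient for node $i$ is $\sum_jp_j\sigma(X_i^TX_j)X_j$ per sample. Weighted re-centering uses $X^Tp$ instead. Appendix A.1 proves the upper and lower error bounds for arbitrary positive weights. Under the conditions of Proposition 3.4, the largest relative error over nodes is therefore again $t^{-\gamma+o(1)}$. The choice of sampling distribution does not change the exponent.

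## 4 The Role of Initialization

We now determine which initializations meet the condition of Proposition 3.4 and which exponents they produce.

### 4.1 Small Initializations

Let $\mu$ be the largest eigenvalue of $I+\frac\eta2S$ and $v$ its positive unit eigenvector. Let $\mu'<\mu$ be the largest modulus of the other eigenvalues.

**Proposition 4.1.** *Let $d\ge1$, $\eta>0$, and $0<\delta\le\frac12$. Suppose $\|Z\|=1$ and $b=\|Z^Tv\|\min_iv_i>0$. Choose an integer $T\ge1$ with $(\mu'/\mu)^T\le\delta b/2$. If $X^0=\varepsilon Z$ with $0<\varepsilon\le\frac12\mu^{-T}\sqrt{\delta b}$, then $\mathcal C(X^T)>0$ and*

$$\mathcal E(X^t)=t^{-\gamma+o(1)},\qquad(1-2\delta^2)\sqrt h\le\gamma\le\sqrt h.$$

The condition $Z^Tv\ne0$ holds for almost every $Z$. This proves the collapse proposition of [10] for generic initial directions at every learning rate, including when $d\ll n$.

### 4.2 Initializations of Any Size

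Give each edge $ij$ the length $\arccos(1/(r_ir_j))$. Let $D_{ij}$ be the resulting shortest-path distance, capped at $\pi$, and set

$$\gamma_-=\min_{i,j}r_ir_j\cos D_{ij}.$$

For any trajectory with a one-sided iterate, write $\gamma=\mathcal C(\bar X)=\lim\mathcal C(X^t)/\log t$. This limit may be negative.

**Proposition 4.2.** *Let $\eta>0$. Every one-sided initialization has $\gamma\in[\gamma_-,\sqrt h]$. Conversely, let $d\ge2$, $\gamma_0\in[\gamma_-,\sqrt h]$, and $\varepsilon>0$. Then a nonempty open set of one-sided initializations has $|\gamma-\gamma_0|<\varepsilon$.*

A matrix of rank $n$ is one-sided, because $Xu=\vec1$ is solvable. If $h=1$, then $\min_i r_i=1$ and $\vec 1\in\mathcal F$, so $r=\vec1$ and $\gamma_-=1$. Together with Proposition 3.4, this gives the following.

**Corollary 4.3.** *Let $\eta>0$. If $\gamma_->0$, the error vanishes polynomially from every one-sided initialization, and hence from almost every initialization when $d\ge n$. If $h=1$, the rate is $t^{-1+o(1)}$. If $\gamma_-<0$, then for every $d\ge2$ there is a nonempty open set of initializations with $\mathcal C(X^t)\to-\infty$ and $\liminf\mathcal E(X^t)>0$.*

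The last case occurs for a 12-node tree. Take a path of three hubs and attach three leaves to each. Condition (7) in the appendix, with $f=3^{-1/2}$ on the leaf edges and $f=0$ elsewhere, gives $r_i^2=\sqrt3$ at hubs and $r_i^2=1/\sqrt3$ at leaves. The two outer hubs show that $\gamma_-\le\sqrt3\cos(2\arccos3^{-1/2})=-1/\sqrt3$.

Even on regular graphs, the requirement $d\ge n$ is nearly necessary.

**Proposition 4.4.** *Let $n\ge5$, let $G$ be the complement of the $n$-cycle, and let $d=n-3$. For every $\eta>0$, a nonempty open set of initializations has $\mathcal C(X^t)\to-\infty$ and $\liminf\mathcal E(X^t)>0$.*

## 5 Discussion

**Broader applicability.** By Wendel's theorem [17], an $n\times d$ matrix of i.i.d. centered Gaussians is one-sided with probability $2^{1-n}\sum_{k<d}\binom{n-1}k$. When $\gamma_->0$, Corollary 4.3 therefore applies with high probability at any variance once $d\ge(\frac12+\varepsilon)n$. In low dimension, initializing one column with positive entries gives the same guarantee deterministically.

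**Limitations.** Like the collapse analysis of [10], our results concern full-batch attraction. They do not describe training after a re-centering step, adaptive optimizers, or downstream accuracy. The rates are asymptotic in $t$ for a fixed graph and initialization. The almost-everywhere statement remains open for $d\in\{n-2,n-1\}$ and for graphs with $\gamma_-=0$.

## 6 Conclusion

Under attraction, skip-gram repulsion becomes re-centering exactly when the constriction is positive at some step. The error then follows a power law whose best exponent is the square root of the neighborhood expansion. Small initializations approach this exponent at any learning rate, while large ones can prevent the approximation altogether.

## A Proofs

Write $g_{ij}=X_i^TX_j$, $\rho_i=\|X_i\|$, $g_*=\min_{ij\in E}g_{ij}$, and $w_t=\sum_{ij\in E}W^t_{ij}$. We omit the superscript $t$ when it is clear. The row sums and the operator norm of $W^t$ are at most $w_t$.

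The edge loss $\ell(g)=\log(1+e^{-g})$ satisfies $0<\ell''\le-\ell'\le\ell$. When $g_*\ge0$, we have $P\asymp w_t\asymp e^{-g_*}$.

### A.1 Proof for Proposition 3.2

For positive weights $p_j$, let $s=\sum_jp_jX_j$ and $e_i=\sum_jp_j\sigma(-g_{ij})X_j$. When $p=\vec1$, we have $\mathcal E^2=\sum_i\|e_i\|^2/(n\|s\|^2)$.

(a) All $g_{jk}$ are nonnegative, so $s\ne0$ and

$$\|e_i\|^2=\sum_{j,k}p_jp_k\,\sigma(-g_{ij})\sigma(-g_{ik})\,g_{jk}\le\sigma(-\mathcal C)^2\|s\|^2.$$

This is an equality when the rows coincide.

(b) If $g_{ij}=\mathcal C$, then $\|e_i\|\ge u^Te_i\ge p_j\sigma(-\mathcal C)\,u^TX_j$. Also $\|s\|\le(\sum_kp_k)\max_k\rho_k$.

(c) Take $p=\vec1$. Suppose a sequence of matrices, none one-sided, has $\mathcal E\to0$. Put $M=\max_j\rho_j$. Passing to a subsequence, assume that $X/M\to\hat X\ne0$, that $\sigma(-g_{ij})\to\kappa_{ij}$, and that $M\to M_\infty\in[0,\infty]$. Let $\hat g_{ij}=\hat X_i^T\hat X_j$.

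*Case $M_\infty=\infty$.* Since $\|e_i\|=o(M)$, we get $\sum_j\kappa_{ij}\hat X_j=0$ for each $i$. Here $\kappa_{ij}=0$ if $\hat g_{ij}>0$, and $\kappa_{ij}=1$ if $\hat g_{ij}<0$. Taking the dot product with $\hat X_i$ gives $\sum_j\min(\hat g_{ij},0)=0$, so every $\hat g_{ij}$ is nonnegative.

Fix $a$ with $\hat X_a\neq0$. Taking the dot product with $\hat X_a$ now gives $\kappa_{ia}=0$ for every $i$. Eventually $g_{ia}>0$ for all $i$, so $X$ is one-sided, a contradiction.

*Case $M_\infty<\infty$.* We have $\sum_j\tanh(g_{ij}/2)X_j=s-2e_i$. After division by $M^3$, the left side tends to $\sum_j\psi(\hat g_{ij})\hat X_j$. Here $\psi(g)=\tanh(M_\infty^2g/2)/M_\infty^2$, read as $g/2$ if $M_\infty=0$. Since $\|e_i\|=o(\|s\|)$, the vector $s/M^3$ is bounded and the limit does not depend on $i$.

Subtract the limits for $i$ and $k$, and take the dot product with $\hat X_i-\hat X_k$:

$$\sum_j\big(\psi(\hat g_{ij})-\psi(\hat g_{kj})\big)(\hat g_{ij}-\hat g_{kj})=0.$$

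As $\psi$ is strictly increasing, $\hat g_{ij}=\hat g_{kj}$ for all $j$, so $\hat X_i=\hat X_k$. The rows of $\hat X$ are thus equal and nonzero, and $X$ is eventually one-sided, a contradiction. ∎

### A.2 Proof for Proposition 3.3

#### A.2.1 Lemmas for Proof of Proposition 3.3

**Lemma A.1.** *If $\xi=P(X)(1+\|X\|^2)\le1$, then*
$$P(X-\eta\nabla P)\le P(X)-\eta(1-O(\xi))\|\nabla P\|^2,$$
*with a constant depending only on $G$ and $\eta$.*

*Proof.* We have $\|\nabla P\|\le P\|X\|$, so each $g_{ij}$ changes by $O(1)$ along the step. Since $|(\log\ell)'|\le1$, the loss stays $O(P(X))$ along the step. The Hessian there has norm $O(\xi)$, because $\ell''$ and $|\ell'|$ are at most $\ell$. Apply Taylor's theorem. ∎

For the rest of Appendix A.2, shift time so that $X^0$ is one-sided, and let $z^t=X^tu$. Constants may depend on $G$, $d$, $\eta$, and $X^0$. Since $z^{t+1}=(I+W^t)z^t$, each $z_i^t$ is positive and nondecreasing. With $K=\max_i\rho_i^0/z_i^0$, the triangle inequality gives

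$$z_i^t\le\rho_i^t\le Kz_i^t\quad\text{for all }t.\tag{3}$$

**Lemma A.2.** *The total weight $\Sigma_T=\sum_{t<T}w_t$ is $O(\log\log T)$. Consequently $\|X^T\|\le(\log T)^{O(1)}$.*

*Proof.* For every edge $ij$,

$$z_i^{t+1}z_j^{t+1}\ge(z_i+W_{ij}z_j)(z_j+W_{ij}z_i)\ge(1+W_{ij})^2z_iz_j\ge e^{2W_{ij}/(1+\eta)}z_iz_j.\tag{4}$$

Let $a$ maximize $z_a^T$, and put $c=1/(m(1+\eta))$. Some edge carries total weight at least $\Sigma_T/m$. By (4) and the row-sum bound,

$$c\,\Sigma_T-O(1)\le\log z_a^T\le\Sigma_T+O(1).\tag{5}$$

*Step 1: narrow edges.* Call an edge *narrow* at step $t$ if the cosine between its endpoints is at least $\frac12$, and *wide* otherwise. A narrow edge has $W_{ij}\le\eta e^{-z_iz_j/2}$.

Fix an edge. Its narrow steps $t<T$ with $z_iz_j\ge2\log T$ contribute total weight at most $\eta$. The steps with $z_iz_j<2\log T$ form an initial interval. By (4), all but the last of them contribute $O(\log\log T)$, and the last contributes at most $\eta$. So the total narrow weight $\Sigma_T^{\rm nar}$ is $O(\log\log T)$.

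*Step 2: a random path.* Expand

$$z_a^T=\sum_{i_0,\dots,i_T=a}z^0_{i_0}\prod_{t<T}(I+W^t)_{i_{t+1}i_t}.$$

Draw a path with probability proportional to its term. Let $J$ count the steps at which it crosses a wide edge. For $0<\lambda<1$, the quantity $z_a^T\,\mathbb E\lambda^J$ is the same sum with all wide weights multiplied by $\lambda$. By the row-sum bound it is at most $\max_iz_i^0\cdot\exp(\lambda\Sigma_T+\Sigma_T^{\rm nar})$. Jensen's inequality gives

$$\log z_a^T\le\lambda\Sigma_T+\Sigma_T^{\rm nar}+\log(1/\lambda)\,\mathbb EJ+O(1).\tag{6}$$

*Step 3: wide crossings are rare.* Define vectors $v^{(t)}$ backward in time. Let $v^{(T)}$ have entry $1/z_a^T$ at $a$ and zeros elsewhere, and put $v^{(t)}=(I+W^t)v^{(t+1)}$. By symmetry of $W^t$, we have $\langle v^{(t)},z^t\rangle=1$. For $i\ne j$,

$$\Pr(i_{t+1}=i,\ i_t=j)=v_i^{(t+1)}W^t_{ij}z_j^t.$$

Let $\Delta^t=(I+W^t)\rho^t-\rho^{t+1}$, a nonnegative vector. Telescoping and (3) give

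$$\sum_{t<T}\langle v^{(t+1)},\Delta^t\rangle=\langle v^{(0)},\rho^0\rangle-\langle v^{(T)},\rho^T\rangle\le K.$$

For a wide edge $ij$, put $p=\rho_i$ and $q=W_{ij}\rho_j$. Then $(p+q)^2-\|X_i+W_{ij}X_j\|^2\ge pq$, so

$$\Delta_i\ge p+q-\|X_i+W_{ij}X_j\|\ge\frac{pq}{2(p+q)}.$$

Fix $L>1$, and call a step *fast* if $z_i^{t+1}>Lz_i^t$ for some $i$. Each fast step raises $\sum_i\log z_i$ by at least $\log L$. By (5), there are at most $(n\Sigma_T+O(1))/\log L$ fast steps.

At every other step, $q\le KW_{ij}z_j\le KLp$, so $W_{ij}z_j\le q\le2(1+KL)\Delta_i$. Summing the crossing probabilities yields

$$\mathbb EJ\le\frac{n\Sigma_T+O(1)}{\log L}+2nK(1+KL).$$

Take $\lambda=c/3$, and then take $L$ with $n\log(1/\lambda)/\log L\le c/3$. Now (5) and (6) give $\frac c3\Sigma_T\le\Sigma_T^{\rm nar}+O(1)$. Finally, the norm of the $T$-th iterate is at most $e^{\Sigma_T}\|X^0\|$. ∎

**Lemma A.3.** *As $t\to\infty$, we have $w_t=O(1/(t\log t))$, $g_*\ge\log(t\log t)-O(1)$, and $\rho_i\asymp z_i\asymp\sqrt{\log t}$ for all $i$.*

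*Proof.* Write $P_t=P(X^t)$. By Lemma A.2, there are arbitrarily large $t$ with $w_t\le t^{-2/3}$, and hence with $P_t\le t^{-1/2}$.

Consider any sufficiently large $t$ with $P_t\le t^{-1/2}$. Lemmas A.1 and A.2 give $P_{t+1}\le P_t-\frac\eta2\|\nabla P\|^2$. Choose an edge $ij$ attaining $g_*$, with $\rho_j\ge\rho_i$, so that $\rho_j^2\ge g_*$. Then

$$\eta\|\nabla P\|\ge(Wz)_i\ge W_{ij}\sqrt{g_*}/K.$$

Hence $P_t-P_{t+1}\ge c'P_t^2\log(1/P_t)$ for a constant $c'>0$, and

$$1/P_{t+1}\ge1/P_t+\tfrac{c'}2\log t\ge\sqrt{t+1}.$$

By induction this holds at all later steps. Summing gives $P_t=O(1/(t\log t))$, which proves the first two claims.

Since $ge^{-g}$ decreases for $g\ge1$,

$$\|X^{t+1}\|^2-\|X^t\|^2=4\sum_{ij\in E}W_{ij}g_{ij}+\|WX\|^2=O(1/t).$$

So $\rho_j=O(\sqrt{\log t})$ for all $j$. The lower bound follows from $\rho_i\ge g_*/\rho_j$ for a neighbor $j$ of $i$. ∎

**Lemma A.4.** *Each direction $X_i^t/\rho_i^t$ converges. Moreover, the numbers $\epsilon_t=\sum_{ij\in E}W^t_{ij}\big(1-g_{ij}/(\rho_i\rho_j)\big)$ are summable.*

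*Proof.* Let $y_i=X_i/z_i$, so that $1\le\|y_i\|\le K$. Then

$$y_i^{t+1}=y_i^t+\sum_ja_{ij}(y_j^t-y_i^t),\qquad a_{ij}=W^t_{ij}z_j^t/z_i^{t+1}.$$

Lemma A.3 gives $a_{ij}\asymp W_{ij}$. In particular, $a_{ji}\le\kappa a_{ij}$ for a constant $\kappa\ge1$.

Work with one coordinate, so that $y\in\mathbb R^n$. Following [7], let $F(y)=\min_\pi\sum_k(2\kappa)^{-k}y_{\pi(k)}$, where $\pi$ ranges over permutations. An increasing arrangement attains the minimum.

Freeze the coefficients and run $\dot y_i=\sum_ja_{ij}(y_j-y_i)$ from $y^t$ for one unit of time. At almost every time, the derivative of $F$ equals that of any linear form attaining the minimum. Labeling the nodes in increasing order at such a time,

$$\dot F=\sum_{i<j}\big((2\kappa)^{-i}a_{ij}-(2\kappa)^{-j}a_{ji}\big)(y_j-y_i)\ge\tfrac12(2\kappa)^{-n}\sum_{i<j}a_{ij}|y_j-y_i|.$$

The solution stays within $O(w_t)$ of $y^t$ and ends within $O(w_t^2)$ of $y^{t+1}$. Thus, for a constant $c''>0$,

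$$F(y^{t+1})-F(y^t)\ge c''\sum_{ij\in E}W^t_{ij}|y_i^t-y_j^t|-O(w_t^2).$$

The values $F(y^t)$ are bounded and $\sum w_t^2<\infty$. Summing over steps and coordinates gives $\sum_t\sum_{ij\in E}W^t_{ij}\|y_i^t-y_j^t\|<\infty$. The increments of each $y_i^t$ are therefore summable, so the directions converge. Since $\|y_i\|\ge1$, we also have $1-g_{ij}/(\rho_i\rho_j)=O(\|y_i-y_j\|)$. ∎

The next comparison is modeled on the contraction argument for Moreau's sweeping process [14].

**Lemma A.5.** $\rho^t/\sqrt{\log t}\to r$.

*Proof.* The triangle inequality and projection onto $X_i^t$ give

$$\rho_i+\sum_jW_{ij}g_{ij}/\rho_i\le\rho_i^{t+1}\le\rho_i+\sum_jW_{ij}\rho_j.$$

Hence $\rho^{t+1}=\rho+W\rho+O(\epsilon_t\sqrt{\log t})$. Put $q^t=\rho^t-\sqrt{\log t}\,r$.

For large $t$, every edge has $\rho_i\rho_j\ge g_{ij}\ge\log t$, so $\rho/\sqrt{\log t}\in\mathcal F$. As $r$ is the point of least norm in this convex set, $\langle q,r\rangle\ge0$. On every edge we also have $r_i\rho_j+r_j\rho_i\ge2\sqrt{r_ir_j\rho_i\rho_j}\ge2\sqrt{\log t}$. Therefore

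$$\langle q,W\rho\rangle\le2\sum_{ij\in E}W_{ij}(\rho_i\rho_j-\log t)=2\sum_{ij\in E}W_{ij}(g_{ij}-\log t)+O(\epsilon_t\log t).$$

By Lemma A.3, $b=g_{ij}-\log t$ tends to infinity, so $W_{ij}b\le\eta be^{-b}/t=o(1/t)$. Expanding the square and dropping the nonpositive multiple of $\langle q,r\rangle$ gives

$$\|q^{t+1}\|^2-\|q^t\|^2\le2\langle q,W\rho\rangle+O(\epsilon_t\log t)+O(t^{-2})\le o(1/t)+O(\epsilon_t\log t).$$

Since $\epsilon_t$ is summable, $\sum_{t<T}\epsilon_t\log t=o(\log T)$. Summing the last display shows that $\|q^t\|^2=o(\log t)$. ∎

The relation between least-norm points and extremal set ratios is classical; see [3] and the bottleneck decomposition of [18]. We prove the form we need.

**Lemma A.6.** *We have $\min_ir_i^4=h$ and $\sum_ir_i^4=n$.*

*Proof.* In logarithmic coordinates, $r$ minimizes a convex function under linear constraints. So a point $r\in\mathcal F$ is optimal exactly when there are symmetric multipliers $f_{ij}\ge0$ with

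$$r_i^2=\sum_jf_{ij},\qquad f_{ij}>0\ \Longrightarrow\ ij\in E\text{ and }r_ir_j=1.\tag{7}$$

Let $a=\min_ir_i$. Every node meets an edge with $f_{ij}>0$, so $\max_ir_i\le1/a$. For any nonempty $U$,

$$a^2|U|\le\sum_{i\in U}r_i^2\le\sum_{j\in\Gamma(U)}r_j^2\le|\Gamma(U)|/a^2.$$

Now take $U=\{i:r_i=a\}$. Each $j\in\Gamma(U)$ has $r_j=1/a$, and $f_{ij}>0$ forces $i\in U$. All three inequalities are then equalities, so $h=a^4$.

Finally, $\sum_jr_j^4=\sum_{i,j}f_{ij}r_j^2=\sum_{i,j}f_{ij}r_i^{-2}=n$. ∎

#### A.2.2 Proof for Proposition 3.3

Lemmas A.4 and A.5 give convergence and the row norms of the limit. Lemma A.3 gives the edge constraints, and Lemma A.6 gives the last claim. ∎

### A.3 Proof for Proposition 3.4

Suppose some iterate is one-sided. Proposition 3.2(b) and Lemma A.3 give a constant $c>0$ such that

$$\mathcal E(X^t)\ge c\,\sigma(-\mathcal C(X^t))\quad\text{for all large }t.\tag{8}$$

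*1 implies 2.* By Proposition 3.2(c), some iterate is one-sided. If the constriction were never positive, (8) would give $\liminf\mathcal E(X^t)\ge c/2$.

*2 implies 3.* The iterate $X^{t_0}$ is one-sided. By Proposition 3.3, $\mathcal C(X^t)/\log t\to\gamma=\mathcal C(\bar X)$, and $\gamma\le\min_ir_i^2=\sqrt h$.

Let $A=I+W^t$. If $\chi(X^t)\ge0$, then

$$g_{ij}^{t+1}=\sum_{k,l}A_{ik}A_{jl}g^t_{kl}\ge\chi(X^t)(A\rho^t)_i(A\rho^t)_j\ge\chi(X^t)\,\rho_i^{t+1}\rho_j^{t+1}.$$

So $\chi$ is nondecreasing from step $t_0$ on. Hence $\chi(\bar X)\ge\chi(X^{t_0})$ and $\gamma\ge\chi(X^{t_0})\sqrt h>0$. Proposition 3.2(a) and (8) now give

$$\mathcal E(X^t)\asymp\sigma(-\mathcal C(X^t))=t^{-\gamma+o(1)}.$$

That 3 implies 1 is immediate. ∎

### A.4 Proof for Proposition 3.5

We have $\nabla N'_{SG}-\nabla N_{SG}=2(S\odot\sigma(XX^T))X$. Every entry of $\sigma(XX^T)$ tends to 1 and $\mathcal E(X^t)\to0$, which gives the stated limit.

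Let $H=\sum_jr_j$ and $p=r/H$. Then $\|S\bar X\|\le H\|Sp\|$ and $\|\mathbf 1\bar X\|^2\ge n\,\chi(X^{t_0})H^2$.

Every neighbor $i$ of $j$ has $r_i\ge1/r_j$. So $H\ge\deg(j)/r_j$, that is, $p_j\deg(j)\le r_j^2$. Using $(Sp)_i\le1$, Hölder's inequality, and Lemma A.6,

$$\|Sp\|^2\le\sum_jp_j\deg(j)\le\sum_j\big(r_j^4\cdot p_j\cdot\deg(j)\big)^{1/3}\le(2mn)^{1/3}.$$

Divide by $n\,\chi(X^{t_0})$ and take square roots. ∎

### A.5 Proof for Proposition 4.1

Let $A=I+\frac\eta2S$. Since $\sigma$ is $\frac14$-Lipschitz, the entries of $W^t-\frac\eta2S$ are bounded in absolute value by those of $\frac\eta4\|X^t\|^2S$. Its operator norm is therefore at most $\frac{\mu-1}2\|X^t\|^2$.

Let $t\le T$, and suppose $\|X^k\|\le2\varepsilon\mu^k$ for all $k<t$. Then

$$\|X^t-A^tX^0\|\le\sum_{k<t}\mu^{t-1-k}\,\frac{\mu-1}2\,(2\varepsilon\mu^k)^3\le2\varepsilon^3\mu^{3t}\le\frac{\delta b}2\,\varepsilon\mu^t.$$

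Since $b\le1$, this gives $\|X^t\|\le2\varepsilon\mu^t$ and closes the induction.

At step $t=T$, the choice of $T$ shows that $X^t/(\varepsilon\mu^t)$ is within $\delta b$ of the matrix with rows $v_i\,Z^Tv$. These rows have a common direction and norm at least $b$. Each row of $X^t$ is thus within angle $\arcsin\delta$ of that direction, and $\chi(X^t)\ge1-2\delta^2>0$. Apply Proposition 3.4. ∎

### A.6 Proof for Proposition 4.2

#### A.6.1 Lemma for Proof of Proposition 4.2

Let $\mathcal M(X)=g_*/\|X\|^2$ be the normalized margin, and let $s_t=\|X^t\|^2$. The following version of margin monotonicity [11] does not assume one-sidedness.

**Lemma A.7.** *Fix $\theta>0$. Suppose $\mathcal M(X^0)\ge2\theta$ and $s_0$ is sufficiently large. Then $s_t\to\infty$, and for all $t$,*

$$\mathcal M(X^t)\ge\mathcal M(X^0)-O(1/s_0),\qquad s_{t+1}-s_t\ge e^{-g_*},\qquad\frac{\|X^{t+1}-X^t\|}{\|X^t\|}=O(1/s_0).$$

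*The threshold and the constants depend only on $G$, $\eta$, and $\theta$.*

*Proof.* Suppose inductively that $\mathcal M(X^t)\ge\theta$ and $s=s_t\ge s_0$. Primes denote step $t+1$. We have $\theta s\le g_*\le s$, so $P$ is exponentially small in $s$, and $Q=\log(1/P)$ equals $g_*+O(1)$. The bound on the step follows from $\|\nabla P\|\le P\|X\|$.

Since $\sigma(-g)\ge(1-e^{-g})\ell(g)$,

$$\nu=-\langle\nabla P,X\rangle=2\sum_{ij\in E}\sigma(-g_{ij})g_{ij}\ge2PQ\,(1-O(1/s)).$$

Hence $s'-s=2\eta\nu+\eta^2\|\nabla P\|^2=2\eta\nu(1+O(1/s))$, which is at least $e^{-g_*}$ for large $s_0$. Lemma A.1 and $\|\nabla P\|^2\ge\nu^2/s$ give

$$Q'-Q\ge\frac{P-P'}P\ge(1-O(1/s))\frac{\eta\nu^2}{sP}\ge(1-O(1/s))\,(s'-s)\frac Qs.$$

Since $Q/s=O(1)$, it follows that $Q'/s'-Q/s\ge-O(1/s-1/s')$. These losses telescope to $O(1/s_0)$. As $\mathcal M=Q/s+O(1/s)$, the margin bound holds at step $t+1$ and the induction closes.

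Finally, $s'-s\ge e^{-s}$ rules out a finite limit for $s_t$. ∎

#### A.6.2 Proof for Proposition 4.2

For a matrix satisfying (2), the angle across each edge is at most the length of that edge. By the triangle inequality, the angle between rows $i$ and $j$ is at most $D_{ij}$. Its constriction therefore lies in $[\gamma_-,\sqrt h]$. Proposition 3.3 now gives the first claim.

For the converse, let the pair $a,b$ attain $\gamma_-$. For $0\le\lambda\le1$, set

$$\phi_i=\lambda D_{ai},\qquad Y_i=r_i(\cos\phi_i,\sin\phi_i,0,\dots,0)^T.$$

The matrix $Y$ satisfies (2). Its constriction varies continuously from $\sqrt h$ at $\lambda=0$ to $\gamma_-$ at $\lambda=1$. It thus suffices to fix $\lambda<1$ and approximate $\mathcal C(Y)$.

For such $\lambda$, the matrix $Y$ is one-sided. Edges with $r_ir_j=1$ exist by (7), so $\mathcal M(Y)=1/\|r\|^2$. Call an edge *crossing* if $\phi_i\ne\phi_j$. Crossing edges have $Y_i^TY_j>1$, because $\lambda<1$.

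Fix a small $\delta>0$, and let $\alpha_t=\max_i\angle(X_i^t,Y_i)$. Take $X^0$ with large norm and with direction close to that of $Y$. By Lemma A.7, on an open set of such one-sided matrices we have $\alpha_0<\delta/2$ and $1/\mathcal M(X^t)\le\|r\|^2+\delta^2$ for all $t$. Since $\rho/\sqrt{g_*}\in\mathcal F$, the least-norm property gives

$$\|\rho/\sqrt{g_*}-r\|^2\le1/\mathcal M(X^t)-\|r\|^2\le\delta^2.$$

So the row norms are comparable. As long as $\alpha_t\le\delta$, every crossing edge also has $g_{ij}\ge(1+c)g_*$, where $c>0$ depends only on $Y$.

Adding the non-crossing terms of (1) keeps $X_i$ in the convex cone of half-angle $\alpha_t$ around $Y_i$ and does not shorten it. The crossing terms have norm $O(e^{-(1+c)g_*}\rho_i)$. By Lemma A.7, $e^{-g_*}\le s_{t+1}-s_t$ and $e^{-cg_*}=O(1/(s_ts_{t+1}))$. Therefore

$$\alpha_{t+1}-\alpha_t\le O\big(e^{-(1+c)g_*}\big)\le O(1/s_t-1/s_{t+1}).$$

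For large $s_0$, induction gives $\alpha_t\le\delta$ for all $t$. The limit $\bar X$ has the same row norms as $Y$, so $\gamma=\mathcal C(Y)+O(\delta)$. ∎

### A.7 Proof for Proposition 4.4

Index the nodes by $\mathbb Z_n$, so that $ij\in E$ exactly when $i-j\notin\{0,\pm1\}$. The graph is regular and connected. Put

$$\omega=2\pi/n,\qquad\beta=\frac n{1-\cos\omega},\qquad\tau_k=\cos\omega-\cos k\omega,\qquad e_k=n^{-1/2}(e^{\mathrm ik\omega j})_j.$$

*Step 1: the configuration.* Let $A$ be the adjacency matrix of the cycle, and let $B=\mathbf 1+\beta\cos\omega\,I-\frac\beta2A$. Then $B$ annihilates $e_0$ and $e_{\pm1}$, and it has eigenvalue $\beta\tau_k>0$ on $e_k$ for $2\le k\le n-2$. So $B=YY^T$ for a real $n\times(n-3)$ matrix $Y$ of full column rank. We have $B_{ij}=1$ on $E$ and $\mathcal C(Y)=1-\beta/2<0$.

Define

$$\Omega=\beta\big(\tfrac12e_1e_1^*+\tfrac12e_{-1}e_{-1}^*-\cos\omega\,e_0e_0^*\big),\qquad\Omega_{ij}=\frac{\cos((i-j)\omega)-\cos\omega}{1-\cos\omega}.$$

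The matrix $\Omega$ has unit diagonal, vanishes on the cycle, is negative on $E$, and satisfies $\Omega Y=0$. For $X=Y+V$, it follows that

$$\|X\|^2-\|Y\|^2=\langle V,\Omega V\rangle+2\sum_{ij\in E}|\Omega_{ij}|(g_{ij}-1).\tag{9}$$

*Step 2: a second-order inequality.* We claim that if $\Delta=VY^T+YV^T$ vanishes on $E$ and $\langle V,\Omega V\rangle\le0$, then $\Delta=0$.

Let $\alpha=\pi/n$ and $\varsigma_k=\sin k\alpha$, so that $\tau_k=2\varsigma_{k-1}\varsigma_{k+1}=2(\varsigma_k^2-\varsigma_1^2)$. The matrix $\Delta$ is symmetric and supported on the diagonal and the cycle. Hence

$$\varphi_k(l)=e_{k+l}^*\Delta e_l=\frac1n\sum_je^{-\mathrm ik\omega j}\Big(\Delta_{jj}+2e^{-\mathrm ik\alpha}\cos\big((k+2l)\alpha\big)\,\Delta_{j,j+1}\Big).$$

As a function of $l$, this is a linear combination of $1$ and $\cos((k+2l)\alpha)$. Both functions satisfy the following relation, and so does $\varphi_k$:

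$$2\varsigma_k\cos\alpha\;\varphi_k(0)=\varsigma_{k-1}\varphi_k(1)+\varsigma_{k+1}\varphi_k(-1).\tag{10}$$

The vectors $f_k=Y^Te_k/\sqrt{\beta\tau_k}$, for $2\le k\le n-2$, form an orthonormal basis of $\mathbb C^{n-3}$. Put $f_1=f_{n-1}=0$ and $\zeta_{k,l}=f_k^*V^Te_l$. For $l\in\{0,\pm1\}$ we have $\Delta e_l=YV^Te_l$. Thus $\varphi_k(l)=\sqrt{\beta\tau_{k+l}}\,\zeta_{k+l,l}$ for $2\le k\le n-2$. Moreover,

$$\varsigma_{k-1}^2\tau_{k+1}+\varsigma_{k+1}^2\tau_{k-1}\le4\varsigma_{k-1}^2\varsigma_{k+1}^2=\tau_k^2\le2\varsigma_k^2\tau_k.$$

Applying Cauchy–Schwarz to (10) therefore gives

$$\cos^2\alpha\,|\zeta_{k,0}|^2\le\tfrac12\big(|\zeta_{k+1,1}|^2+|\zeta_{k-1,-1}|^2\big).$$

Sum over $k$ and use $\langle V,\Omega V\rangle\le0$:

$$\cos^2\alpha\,\|V^Te_0\|^2\le\tfrac12\big(\|V^Te_1\|^2+\|V^Te_{-1}\|^2\big)\le\cos\omega\,\|V^Te_0\|^2.$$

Since $\cos\omega<\cos^2\alpha$, all three vectors vanish. So $\Delta e_l=0$ for $l\in\{0,\pm1\}$. Each row of $\Delta$ has at most three nonzero entries, and these solve a nonsingular homogeneous Vandermonde system. Hence $\Delta=0$.

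*Step 3: strict local optimality.* Let $\mathcal O=\{YU:U\text{ orthogonal}\}$. We claim that every $X\notin\mathcal O$ sufficiently close to $\mathcal O$ with $g_*\ge1$ has $\|X\|>\|Y\|$.

Otherwise, take a sequence of counterexamples approaching $\mathcal O$. Rotate each so that $Y$ is its nearest point of $\mathcal O$, and write it as $Y+V^{(k)}$. Then $Y^TV^{(k)}$ is symmetric. Along a subsequence, $V^{(k)}/\|V^{(k)}\|$ converges to a matrix $V$ of norm 1.

By (9), $\langle V,\Omega V\rangle\le0$, and $0\le g_{ij}-1=O(\|V^{(k)}\|^2)$ on $E$. So $\Delta=VY^T+YV^T$ vanishes on $E$, and Step 2 gives $\Delta=0$. Since $Y^TV$ is symmetric, $\|\Delta\|^2=2\|VY^T\|^2+2\|Y^TV\|^2$. Thus $VY^T=0$, so $V=0$, a contradiction.

*Step 4: the trajectory is trapped.* Let $\hat{\mathcal O}=\mathcal O/\|Y\|$. Apply Step 3 to $X/\sqrt{g_*}$, whose squared norm is $1/\mathcal M(X)$. This gives $\delta>0$ with the following property. Every unit-norm $X$ within $2\delta$ of $\hat{\mathcal O}$ has $\mathcal C(X)\le\mathcal C(Y)/(2\|Y\|^2)$, and it has $\mathcal M(X)<\mathcal M(Y)$ unless $X\in\hat{\mathcal O}$.

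By compactness, there is $c>0$ such that $\mathcal M\le\mathcal M(Y)-c$ on the shell of unit-norm matrices at distance between $\delta$ and $2\delta$ from $\hat{\mathcal O}$.

Consider the open set of $X^0$ with sufficiently large norm, with $X^0/\|X^0\|$ at distance less than $\delta$ from $\hat{\mathcal O}$, and with $\mathcal M(X^0)>\mathcal M(Y)-c/2$. By Lemma A.7, the margin stays above $\mathcal M(Y)-c$, and each step moves the normalized iterate by less than $\delta$. The normalized iterates can therefore neither enter the shell nor jump over it.

Since $\|X^t\|\to\infty$, we obtain $\mathcal C(X^t)\to-\infty$. Item 3 of Proposition 3.4 fails, so $\liminf\mathcal E(X^t)>0$. ∎
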